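# The dimension limit of stratified generalized linear models under mean and variance assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many parameters a generalized linear model can carry when only its mean $G(t)$ and variance $\sigma^2V\{G(t)\}$ are specified. There are many strata of fixed size $m$, each with $k$ coefficients of its own, so that $p/n\to k/m$. The functions $G$ and $V\circ G$ are analytic, and the covariates are bounded with a bounded joint density. The results are local around a nonzero common coefficient $\beta$ and hold for all but finitely many $\sigma^2$.

We show that $\beta$ is root-$n$ estimable at some positive ratio $p/n$ in exactly two cases. In the first, $G$ is rational. In the second, $G$ is quadratic over the rational functions, $V\circ G$ lies in the field it generates, and an explicit confounded family is avoided. The second case is available only through the variance function. When $k\ge\dim\beta$, the largest admissible ratio $p/n$ is of order $1/\log(1+D)$, where $D$ is an algebraic degree of the model. We also determine when $\sigma^2$ is root-$n$ estimable, and construct an empirical likelihood ratio with a chi-square limit for nondegenerate responses.

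**AMS 2000 subject classifications:** Primary 62J12; secondary 62F12.

**Keywords and phrases:** Empirical likelihood, High-dimensional data, Incidental parameters, Quasi-likelihood, Variance function.

## 1. INTRODUCTION

Quasi-likelihood, due to Wedderburn [17], requires only a mean function and a variance function. Empirical likelihood (EL) turns such moment assumptions into tests and confidence regions; see Owen [13] and Qin and Lawless [14]. For generalized linear models (GLMs) of fixed dimension, Chen and Cui [5] showed that the variance function supplies extra estimating equations which improve efficiency. Chen and Mao [7] used these equations with a diverging number $p$ of parameters and an unknown dispersion, under the condition $p^2/n\to0$. Their work raises two questions. How large can $p$ be under two moment assumptions? What does the variance function contribute when $p$ is that large?

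For dense random designs, the square-root restriction can be relaxed by the jackknife (Lin et al. [11]) and by higher-order debiasing (Chang and Kuchibhotla [4]). With Gaussian covariates, moment estimators work for $p$ proportional to $n$ (Chen et al. [6]). The classical obstacle in proportional dimension is the stratified design of Neyman and Scott [12], in which most parameters affect only a few observations.

Stratum parameters can be removed from linear models (Chamberlain [2]). A single stratum intercept can also be removed from logistic models (Rasch [15]) and from multiplicative mean models (Wooldridge [18]). With two binary responses per stratum, only the logistic link permits root-$n$ estimation (Chamberlain [3]), while larger strata admit further links (Davezies et al. [8]). Bonhomme [1] gave a general method for finding exact estimating equations in likelihood models, and Dhaene and Weidner [9] developed approximate ones. To our knowledge, no classification is available for several stratum coefficients or for models specified by a mean and a variance, and the required stratum size is not known.

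In this paper we answer both questions for stratified designs with continuous covariates, under the conditions of Section 2. Our contribution has three parts.

First, we classify the pairs $(G,V)$ for which the common coefficients and the dispersion are root-$n$ estimable in proportional dimension. The logistic, probit and log links fail at every positive ratio $p/n$.

Second, we show that the variance function can decide the rate of convergence, and not only the efficiency. For the canonical inverse Gaussian link, root-$n$ estimation is impossible from the mean model and possible from the mean and variance model.

Third, we locate the dimension limit up to an absolute constant. If each stratum has at least as many coefficients as are common, the limit is $p/n\asymp1/\log(1+D)$.

We use three known ideas. The link between exact estimating equations and the span of conditional moments comes from [1, 3]. Honoré and Weidner [10] obtained such equations by counting polynomials. Our choice of a generic design resembles the dimension count of Sontag [16]. The main new steps are a rescaling argument that bounds the stratum size from below, and a representation of functions of the common parameter as ratios of unbiasedly estimable quantities.

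The rest of the article is arranged as follows. Section 2 states the model and the main results. Section 3 gives the estimator and the EL ratio, and Section 4 treats examples. All proofs are in the Appendix.

## 2. MODEL AND MAIN RESULTS

There are $N$ strata of size $m$. Observation $j$ of stratum $i$ has response $Y_{ij}$ and covariate $X_{ij}\in\mathbb R^K$, where $K=k+d$ and $k,d\ge1$. The stratum has coefficient vector $\gamma_i=(\alpha_i^T,\beta^T)^T$, with $\alpha_i\in\mathbb R^k$ its own and $\beta\in\mathbb R^d$ common to all strata. Put $X_i=(X_{i1},\ldots,X_{im})$ and $t_{ij}=X_{ij}^T\gamma_i$, and suppose that

$$
\mathrm E(Y_{ij}\mid X_i,\alpha_i)=G(t_{ij}),\qquad \mathrm{Var}(Y_{ij}\mid X_i,\alpha_i)=\sigma^2V\{G(t_{ij})\}. \tag{1}
$$

This is a GLM with $n=Nm$ observations and $p=Nk+d$ coefficients. We let $N\to\infty$ with $m,k,d$ fixed, so $p/n\to k/m$. Write $\theta=(\beta^T,\sigma^2)^T$, $H=V\circ G$ and $S=G^2+\sigma^2H$. The *mean model* keeps only the first equation of (1), and there $\theta=\beta$. We need the following conditions.

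- **(C1)** $G$ and $H$ are real analytic on an open interval $J$, $G$ is not constant, and $H>0$.
- **(C2)** The strata are i.i.d. The $X_{ij}$ are i.i.d. with a fixed bounded density of compact support. The $\alpha_i$ lie in a closed ball $I$ of positive radius, and their law given $X_i$ is arbitrary.
- **(C3)** Given $(X_i,\alpha_i)$, the responses of stratum $i$ are independent, with fourth moments at most $M$.
- **(C4)** The point $\theta_0$ has $\beta_0\ne0$ and $\sigma_0^2>0$. Moreover $x^T(\alpha^T,\beta_0^T)^T\in J$ for all $\alpha\in I$ and all $x$ in the covariate support.

Let $\mathcal P(\Theta,M)$ be the set of such laws with $\theta\in\Theta$. A parameter $\psi$ is *root-$n$ estimable* at $\theta_0$ if there are a ball $\Theta$ centred at $\theta_0$ and estimators $\hat\psi$ such that $\sqrt N(\hat\psi-\psi)$ is uniformly tight over $\mathcal P(\Theta,M)$ for every $M$. It is *slow* at $\theta_0$ if, for some $c,\eta,M>0$ and every small ball $\Theta$ centred at $\theta_0$,

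$$
\liminf_{N\to\infty}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal P(\Theta,M)}P\big(|\hat\psi-\psi|\ge cN^{-1/2+\eta}\big)>0 .
$$

The degree of a rational function is the larger of the degrees of its coprime numerator and denominator. We divide the models into three classes and define their degree $D$.

- **Class R.** $G$ is rational. Then $D=\deg G$.
- **Class Q.** $G$ is not rational, and there are polynomials $q\neq0,P_0,R_0,P_1,R_1$ without a common factor such that
$$
qG^2=P_0+R_0G,\qquad qH=P_1+R_1G. \tag{2}
$$
Then $D$ is the largest degree of these five polynomials.
- **All other models.** Here $D=\infty$.

A model of class Q is *confounded* if $V$ is a polynomial of degree two on $G(J)$ and $H(t)=t^e\{c_0+c_1G(t)\}$ for some constants $c_0,c_1$ and some integer $e\ne0$.

First we give the lower bound.

**Theorem 2.1.** *Assume* (C1)–(C4).

(i) *Let $\sigma_0^2$ lie outside a finite set depending on $(G,V)$. If $m\le k\log_3(1+D/2)$, every nonzero linear function of $\theta$ is slow. When $D=\infty$, this holds for every $m$.*

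(ii) *In the mean model, the same holds if $m\le k\log_2(1+\deg G)$, where $\deg G=\infty$ for $G$ not rational. If $0<G<1$, it remains true when the responses are restricted to be binary.*

*In both cases, almost every stratum design has a neighbourhood such that, if the $X_i$ are confined to it, the linear function is not identified.*

Next we give the upper bound and settle the remaining cases.

**Theorem 2.2.** *Assume* (C1)–(C4). *There is an absolute constant $C$ such that the following hold. In* (ii) *and* (iii), *$\sigma_0^2$ lies outside a finite set depending on $(G,V,K)$.*

(i) *In class R, $\beta$ is root-$n$ estimable if $m\ge CK\log(1+D)$, even in the mean model.*

(ii) *In class R with $H$ rational, $\theta$ is root-$n$ estimable if $m\ge CK\log(1+D+\deg H)$. In class R with $H$ not rational, $\sigma^2$ is slow for every $m$.*

(iii) *In class Q, $\theta$ is root-$n$ estimable if the model is not confounded and $m\ge CK\log(1+D)$. If it is confounded, $\sigma^2$ and every nonzero coordinate of $\beta$ are slow for every $m$.*

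The two theorems immediately give the dimension limit.

**Corollary 2.1.** *Assume* (C1)–(C4), *and exclude the finitely many values of $\sigma_0^2$ above. Then $\beta$ is root-$n$ estimable for some $m$ if and only if the model is in class R, or is in class Q and not confounded. If $m^*$ is the least such $m$ and $k\ge d$, then*

$$
\frac{C_1}{\log(1+D)}\le\frac{k}{m^*}\le\frac{C_2}{\log(1+D)}
$$

*for absolute constants $C_1,C_2>0$.*

**Remark 2.1.** Throughout class Q the link is not rational, so $\beta$ is slow in the mean model for every $m$. Outside the confounded family, adding the variance equation restores the root-$n$ rate although $\sigma^2$ is unknown.

**Remark 2.2.** Condition (C2) excludes an intercept. Theorem 2.1 remains valid, with $k-1$ in place of $k$, if one of $k\ge2$ stratum covariates is constant. Indeed, fixing its coefficient translates $G$ and $H$ and leaves $D$ unchanged. We do not claim Theorem 2.2 for such designs. The results also do not concern the dense designs of [6, 7, 11].

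## 3. ESTIMATION AND EMPIRICAL LIKELIHOOD

The positive parts of Theorem 2.2 rest on the following representation. In case (i), take $\theta=\beta$.

**Proposition 3.1.** *In each case where Theorem 2.2 asserts root-$n$ estimability, there are a closed ball $\Theta$ centred at $\theta_0$, a smooth bi-Lipschitz map $\rho:\Theta\to\mathbb R^{\dim\theta}$, and statistics $T_{il},T'_{il}$ of stratum $i$, $1\le l\le\dim\theta$, such that*

$$
\mathrm E(T_{il}\mid X_i,\alpha_i)=\rho_l(\theta)\,\mathrm E(T'_{il}\mid X_i,\alpha_i),\qquad \mathrm ET'_{il}\ge c>0 \tag{3}
$$

*throughout $\mathcal P(\Theta,M)$. The statistics are polynomials of degree at most two in each response (at most one in case* (i)*), with bounded coefficients depending only on $X_i$.*

Put $\hat\rho_l=\sum_iT_{il}/\sum_iT'_{il}$, and let $\hat\theta$ minimize $\|\hat\rho-\rho(\theta)\|$ over $\Theta$. No $\alpha_i$ is estimated. The statistics are built from a point of the covariate support. We make no claim about their efficiency.

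For testing, let $Z_i(\theta)$ have components $T_{il}-\rho_l(\theta)T'_{il}$, and define

$$
\ell(\theta)=-\max\Big\{\sum_{i=1}^N\log(Np_i):\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_iZ_i(\theta)=0\Big\}.
$$

**Theorem 3.1.** *In the setting of Proposition 3.1, fix a law in $\mathcal P(\Theta,M)$ whose parameter $\theta^*$ is interior to $\Theta$. Suppose that, almost surely, the conditional law of each response has at least three support points (two in case* (i)*). If $L$ is a matrix of full row rank $s$, then*

$$
2\min_{\theta\in\Theta:\ L\theta=L\theta^*}\ell(\theta)\longrightarrow\chi^2_s\quad\text{in distribution.}
$$

Inverting this test gives a confidence region for $L\theta$ with asymptotically correct coverage as $p/n\to k/m>0$.

## 4. EXAMPLES

Table 1 applies the theorems, apart from the exceptional values of $\sigma^2$. Its last row contains the links of Examples 2–4 in [7], and its third row is their Example 1.

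*Table 1. Root-$n$ estimability at some positive ratio $p/n$.*

| $G(t)$ | $V(\mu)$ | Class | $\beta$, mean model | $\beta$, model (1) | $\sigma^2$ |
|---|---|---|---|---|---|
| $t$ | $1$ | R | yes | yes | yes |
| $1/t$ | $\mu^2$ | R | yes | yes | yes |
| $t^2$ | $\mu$ | R | yes | yes | yes |
| $t$ | $\mu^{3/2}$ | R | yes | yes | no |
| $t^{-1/2}$ | $\mu^3$ | Q | no | yes | yes |
| $t^{1/2}$ | $\mu^2$ | Q, confounded | no | no | no |
| $e^t$, logistic, probit, $\sin t$ | any | $D=\infty$ | no | no | no |

**Example 1.** Let $G(t)=t^a$ on $(0,\infty)$ with $a\neq0$, and let $V(\mu)=\mu^\xi$. If $a$ is an integer, $\beta$ is estimable, and $\sigma^2$ is estimable exactly when $a\xi$ is an integer. If $2a$ is an odd integer, both are estimable exactly when $2a\xi$ is an integer and $\xi\ne2$. For every other $a$, neither is estimable.

**Example 2.** For the inverse Gaussian pair, $G=t^{-1/2}$ and $V=\mu^3$, we have $tS=1+\sigma^2G$. Split $X_j$ into its first $k$ and last $d$ coordinates, $X_j^{(1)}$ and $X_j^{(2)}$. Take $m=k+1$ and weights with $\sum_jc_jX_j^{(1)}=0$. Then

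$$
\sum_{j}c_j\big(1+\sigma^2Y_j-Y_j^2X_j^{(2)T}\beta\big)\prod_{l\ne j}Y_l^2
$$

has conditional mean $\prod_lS(t_l)\sum_jc_jX_j^{(1)T}\alpha=0$, whatever $\alpha$ is. This shows how the variance function removes the stratum coefficients.

## APPENDIX A. PROOFS OF THEOREMS

We drop the stratum index. Let $h(y)=(1,y,y^2)^T$ and $u=(1,G,S)^T$. In the mean model, delete the last coordinates. For a design $x=(x_1,\ldots,x_m)$ and $\gamma=(\alpha^T,\beta^T)^T$, put

$$
\Phi(x;\alpha,\theta)=\bigotimes_{j=1}^mu(x_j^T\gamma).
$$

By (C3), this is the conditional mean of $\bigotimes_jh(Y_j)$. Let $\mathcal L(x,\theta)$ be its span as $\alpha$ ranges over $I$. By analyticity, any smaller ball gives the same span.

An *identity* for functions $w_1,\ldots,w_b$ is a relation $\sum_lp_lw_l=0$ with polynomial coefficients that are not all zero. Its degree is $\max_l\deg p_l$.

**Lemma 1.** *Let $w_1,\ldots,w_b$ be analytic on $J$, with no identity of degree less than $\Delta\le\infty$. Let $a,j\ge1$ be integers with $ab^{j-1}\le\Delta$, and let $m\le kj$. For almost every $(z_i,t_i)_{i\le m}\in(\mathbb R^k\times J)^m$, the functions*

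$$
\alpha_1^{\nu_1}\cdots\alpha_k^{\nu_k}\prod_{i=1}^mw_{l_i}(t_i+z_i^T\alpha),\qquad 0\le\nu_1,\ldots,\nu_k<a,\quad 1\le l_i\le b,
$$

*are linearly independent near $\alpha=0$.*

*Proof.* Independence means that some minor of the matrix of Taylor coefficients is nonzero. The minors are analytic on a connected set, so it suffices to find one good value of $(z_i,t_i)_{i\le m}$.

Assign at most $j$ observations to each coordinate of $\alpha$, and take $z_i$ proportional to the corresponding unit vector. The functions then form a tensor product over the coordinates. We may therefore assume $k=1$ and $m\le j$.

We add observations one at a time. Suppose that after $i\le j-1$ steps the $n_i=ab^i\le\Delta$ functions are independent. Their Wronskian is not identically zero. Move the base point slightly so that it is nonzero at $\alpha=0$. This changes the earlier $t$'s but not the space of polynomials of degree less than $a$. The span now has a basis

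$$
f_\nu(\alpha)=\alpha^\nu+O(\alpha^{n_i}),\qquad 0\le\nu<n_i .
$$

Give the next observation the values $(z,t)$, and put $\alpha=\tau/z$. As $z\to\infty$,

$$
z^\nu f_\nu(\tau/z)\,w_l(t+\tau)\longrightarrow\tau^\nu w_l(t+\tau)
$$

uniformly on a small interval of $\tau$. The limits are independent, since $\nu<\Delta$. Hence the $n_ib$ products are independent for large $z$. □

We apply Lemma 1 with the origin at the centre $\alpha_0$ of $I$. Here $z_i$ consists of the first $k$ coordinates of $x_i$, and $t_i=x_i^T(\alpha_0^T,\beta_0^T)^T$. Since $\beta_0\ne0$, the linear map $x_i\mapsto(z_i,t_i)$ is onto. The conclusion therefore holds for almost every design.

**Lemma 2.** *Let $\theta_\varepsilon$ be a smooth curve through $\theta_0$ with $\mathcal L(x,\theta_\varepsilon)\subset\mathcal L(x,\theta_0)$ for almost every $x$ and all small $\varepsilon$. Then every linear function $\psi$ with $d\psi(\theta_\varepsilon)/d\varepsilon\ne0$ at $\varepsilon=0$ is slow. The last assertion of Theorem 2.1 also holds for $\psi$.*

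*Proof.* Let $t_j^0=x_j^T(\alpha_0^T,\beta_0^T)^T$. Support $Y_j$ on the three points

$$
G(t_j^0),\qquad G(t_j^0)\pm2\{\sigma_0^2H(t_j^0)\}^{1/2}.
$$

The moments $u(x_j^T\gamma)$ determine the three probabilities through an invertible linear map that depends only on $x_j$. At $(\alpha_0,\theta_0)$ they are $3/4,1/8,1/8$. By compactness, they are at least $1/16$ for all $x$ in the support, all small $\varepsilon$, and all $\alpha$ in a small ball $I_0$ around $\alpha_0$. In the mean model use the points $G(t_j^0)\pm1$, or $\{0,1\}$ for binary responses.

Thus, if $\alpha$ has conditional law $\pi$ on $I_0$, the probability vector of $Y$ given $X=x$ is a fixed linear image of $\int\Phi\,d\pi$. The linear map is uniformly bounded, and the probabilities are uniformly bounded away from zero.

Let $\pi_0$ be uniform on $I_0$, and write $\Phi_\varepsilon=\Phi(x;\alpha,\theta_\varepsilon)$. The matrix $\Lambda(x)=\int\Phi_0\Phi_0^Td\pi_0$ has range $\mathcal L(x,\theta_0)$. Using its Moore–Penrose inverse, define

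$$
\phi_x(\alpha)=\Phi_0^T\Lambda(x)^+\int(\Phi_\varepsilon-\Phi_0)\,d\pi_0 .
$$

The assumed inclusion gives

$$
\int\Phi_0(1+\phi_x)\,d\pi_0=\int\Phi_\varepsilon\,d\pi_0. \tag{4}
$$

The first coordinate of (4) shows that $\int\phi_xd\pi_0=0$.

Let $n_0$ be the maximal rank of $\Lambda$. Let $f(x)$ be the $n_0$th elementary symmetric function of its eigenvalues. This is a nonzero analytic function on a convex neighbourhood of the design support. Where $f>0$, the smallest positive eigenvalue is at least a constant times $f$. Hence $|\phi_x|\le C_0|\varepsilon|/f(x)$.

Let $P_1$ have parameter $\theta_\varepsilon$ and mixing law $\pi_0$. Let $P_0$ have parameter $\theta_0$, with mixing law $(1+\phi_x)\pi_0$ where $f(x)\ge C_0|\varepsilon|$ and $\pi_0$ elsewhere. By (4), the conditional laws of $Y$ agree on the first set. For small $\varepsilon$, this set contains a neighbourhood of any given $x$ with $f(x)>0$, which proves the assertion on identification. On the second set their chi-square divergence is $O(\varepsilon^2)$.

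For a nonzero analytic function on a connected open set, the volume of $\{|f|<\delta\}$ within a compact set is $O(\delta^{\eta_0})$ for some $\eta_0>0$. This is a standard consequence of the Weierstrass preparation theorem. Since the design density is bounded, the divergence between the laws of $(X,Y)$ is $O(|\varepsilon|^{2+\eta_0})$.

Take $\varepsilon=N^{-1/(2+\eta_0)}$. The divergence between the $N$-fold products stays bounded, while the two values of $\psi$ differ by order $\varepsilon$. Le Cam's two-point bound completes the proof. □

**Proof of Theorem 2.1.** We first show that, for all but finitely many $\sigma^2$, the functions $(1,G,S)$ have no identity of degree less than $D/2$.

Suppose that two values of $\sigma^2$ have identities of degree at most $\delta$. If one of them does not involve $S$, then $G$ is rational of degree at most $\delta$. Otherwise, solving the two identities for $G^2$ and $H$ shows that both lie in $\mathbb R(t)+\mathbb R(t)G$. It also gives a quadratic equation for $G$ whose polynomial coefficients have degree at most $2\delta$. So the model is in class R or Q, which settles the case $D=\infty$. In class R, Gauss's lemma applied to the quadratic equation gives $D\le2\delta$.

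In class Q, the functions $1$ and $G$ are independent over $\mathbb R(t)$. Every identity is therefore a rational multiple of

$$
(P_0+\sigma^2P_1)+(R_0+\sigma^2R_1)G-qS=0 .
$$

Each root of $q$ is a common root of these three coefficients for at most one $\sigma^2$. Their largest degree drops below $D$ for at most one $\sigma^2$. For all other values, every identity has degree at least $D$.

Now apply Lemma 1 with $w=u$, $b=3$, $a=1$, $\Delta=\lceil D/2\rceil$ and

$$
j=1+\lfloor\log_3\Delta\rfloor\ge\log_3(1+D/2).
$$

When $D=\infty$, any $j$ is allowed. The coordinates of $\Phi$ are independent functions of $\alpha$, so $\mathcal L(x,\theta_0)$ is the whole space for almost every $x$. Lemma 2 then applies to every curve, which proves (i).

For (ii), take $b=2$, $\Delta=\deg G$ and $j=1+\lfloor\log_2\Delta\rfloor\ge\log_2(1+\deg G)$. □

**Proof of Proposition 3.1.** We treat the three cases together. In each, $r(t;\sigma^2)$ denotes a vector of rational functions.

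- In case (i), $u=(1,G)^T$ and $r=G$.
- In case (ii), $u=(1,G,S)^T$ and $r=(G,S)$.
- In case (iii), $r=r_0+\sigma^2r_1$, where $r_0=(P_0,R_0)/q$ and $r_1=(P_1,R_1)/q$. We temporarily replace $G$ by an indeterminate $g$ and put $u=(1,g,r^{(1)}+r^{(2)}g)^T$. Substituting $g=G(t)$ recovers $(1,G,S)^T$.

Put $b=1$ in cases (i) and (ii), and $b=2$ in case (iii). In every case there is a common denominator $q(t)$ such that the entries of $qu$ have degree at most $D'$ in $t$, one in $\sigma^2$, and $b-1$ in $g$. Here $D'=2D+\deg H$ in case (ii), and $D'=D$ otherwise. Let $\mathbb F\subset\mathbb R$ be a countable field containing all coefficients involved.

*Step 1: counting.* For nonzero $x_1,\ldots,x_j\in\mathbb R^K$, let

$$
\Phi_j=\bigotimes_{i\le j}u(x_i^T\gamma),
$$

with a separate indeterminate $g_i$ in each factor. Regard its entries as rational functions of $(\gamma,\sigma^2,g_1,\ldots,g_j)$. Thus $\beta$ and $\sigma^2$ are variables here, just like $\alpha$. Let $\mathcal E_j(x)$ be the real span of the entries, and let $d_j=\max_x\dim\mathcal E_j(x)$, with $d_0=1$. Clearing denominators gives

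$$
d_j\le b^j(j+1)\binom{D'j+K}{K}\le b^j\{3(1+D')(1+j/K)^2\}^K .
$$

If $d_{i+1}\ge(b+1)d_i$ for all $i<j$, then $(3/2)^{j/K}\le3(1+D')(1+j/K)^2$. This fails once $j/K$ exceeds an absolute constant times $\log(1+D')$. Hence we may fix $j\le C_3K\log(1+D')$, with $C_3$ absolute, such that

$$
d_{j+1}<(b+1)d_j. \tag{5}
$$

*Step 2: a ratio identity.* Choose $x=(x_1,\ldots,x_j)$ with coordinates algebraically independent over $\mathbb F$. Then $\mathcal E=\mathcal E_j(x)$ has dimension $d_j$. Add a hypothetical observation whose covariate is the unit vector $\mathbf e_1$, so that its linear predictor is $\gamma_1$. Let $\varrho$ be any component of $r$.

If $b=1$, (5) shows that the sum $\mathcal E+\varrho(\gamma_1;\sigma^2)\mathcal E$ is not direct. If $b=2$, it gives $E_0,E_1,E_2\in\mathcal E$, not all zero, with

$$
E_0+E_1g_{j+1}+E_2\{r^{(1)}(\gamma_1;\sigma^2)+r^{(2)}(\gamma_1;\sigma^2)g_{j+1}\}=0 .
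$$

Comparing coefficients of $g_{j+1}$ gives $E_2\ne0$, $E_0=-r^{(1)}E_2$ and $E_1=-r^{(2)}E_2$. In either case there are vectors $A,B$ with

$$
A^T\Phi_j=\varrho(\gamma_1;\sigma^2)\,B^T\Phi_j,\qquad B^T\Phi_j\neq0. \tag{6}
$$

The equation in (6) is a homogeneous linear system for $(A,B)$ over $\mathbb F[x]$. Its solution space is spanned by solutions with entries in $\mathbb F[x]$, and one of these has $B^T\Phi_j\ne0$. Since $x$ is algebraically independent, we obtain polynomial vectors $A(x),B(x)$ for which (6) holds identically in all variables.

Expand $\prod_iq(x_i^T\gamma)\,B(x)^T\Phi_j$ as a polynomial in $(x,\gamma_2,\ldots,\gamma_K,g)$, and pick a nonzero coefficient. Let $f(\gamma_1,\sigma^2)$ be the product of these coefficients over the components $\varrho$. Exclude the finitely many $\sigma_0^2$ for which $f(\cdot,\sigma_0^2)\equiv0$. Call $v\in\mathbb R^d$ *admissible* if $t=v^T\beta_0$ satisfies

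$$
t\,q(t)f(t,\sigma_0^2)\ne0 .
$$

Admissible vectors are dense.

Let $\bar v=(0^T,v^T)^T\in\mathbb R^K$, and let $\Gamma$ be invertible with $\Gamma\bar v=\mathbf e_1$. Replace $x_i$ by $\Gamma x_i$ and $\gamma$ by $\Gamma^{-T}\gamma$ in (6). The linear predictors do not change, and $\gamma_1$ becomes $v^T\beta$. Hence

$$
A(\Gamma x)^T\Phi_j=\varrho(v^T\beta;\sigma^2)\,B(\Gamma x)^T\Phi_j. \tag{7}
$$

The ratio in (7) is free of $\alpha$.

*Step 3: choice of $\rho$.* We show that the gradients at $\theta_0$ of the functions $\varrho(v^T\beta;\sigma^2)$, over all components and all admissible $v$, span the parameter space. Let $(\dot\beta,\dot s)$ be orthogonal to all of them. In cases (i) and (ii), the component $G$ gives $\dot\beta=0$. In case (ii), the component $S$ then gives $\dot s=0$.

In case (iii), write $r'=\partial r/\partial t$ at $\sigma_0^2$. For all $v$,

$$
r'(v^T\beta_0)\,v^T\dot\beta+\dot s\,r_1(v^T\beta_0)=0 .
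$$

We have $r_1\ne0$ because $H>0$. Also $r'\neq0$ except for at most one $\sigma_0^2$, since otherwise $r_0$, and hence $G$, would be constant. Thus $v^T\dot\beta$ is a function of $v^T\beta_0$. It follows that $\dot\beta=c\beta_0$ and $ctr'+\dot sr_1=0$.

If $(c,\dot s)\ne0$, both are nonzero. Let $r_{0e},r_{1e}$ be the coefficients of $t^e$ in the Laurent series of $r_0,r_1$ at zero. Then

$$
ce(r_{0e}+\sigma_0^2r_{1e})+\dot sr_{1e}=0\qquad\text{for all }e .
$$

So $r_{10}=0$, and $r_{0e}=\kappa_er_{1e}$ for $e\ne0$. Whenever $r_{1e}\ne0$, we also have $e(\kappa_e+\sigma_0^2)=-\dot s/c$.

If $r_1$ has at least two nonzero terms, these equations allow at most one value of $\sigma_0^2$, which we exclude. If it has exactly one, then

$$
H=t^e(c_0+c_1G),\qquad G^2=c_2+c_3G+\kappa H. \tag{8}
$$

Here $\kappa\ne0$ because $G$ is not constant, so the model is confounded, contrary to assumption.

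We can therefore choose $\dim\theta$ functions $\rho_l(\theta)=\varrho_l(v_l^T\beta;\sigma^2)$ with nonsingular Jacobian at $\theta_0$. The map $\rho$ is bi-Lipschitz on a small ball. Enlarge $\mathbb F$ to contain $\sigma_0^2$ and the entries of $\beta_0$ and the $v_l$.

*Step 4: nonvanishing denominators.* Let $m'=j+k$. Choose $x^*=(x_1^*,\ldots,x^*_{m'})$ in the design support with coordinates algebraically independent over $\mathbb F$. Almost every design has this property. Fix $l$ and $\alpha\in I$, and put $\gamma=(\alpha^T,\beta_0^T)^T$, $v=v_l$ and $t=v^T\beta_0$.

Since $f(t,\sigma_0^2)\ne0$, there is $\gamma'$ with $\gamma'_1=t$ such that $B(x)^T\Phi_j$, evaluated at $(\gamma',\sigma_0^2)$, is a nonzero function of $(x,g)$. Since $t\ne0$, there is an invertible $\Gamma$ that maps $\bar v$ to $\mathbf e_1$ and $\gamma^\perp$ onto $\gamma'^\perp$. It satisfies $\Gamma^{-T}\gamma=\gamma'$. Thus $B(\Gamma x)^T\Phi_j$, evaluated at $(\gamma,\sigma_0^2)$, is a nonzero function of $(x,g)$. This property is open in $\Gamma$, so we may take $\Gamma$ with entries in $\mathbb F$ and still $\Gamma\bar v=\mathbf e_1$.

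The field $\mathbb F_1=\mathbb F(\alpha)$ has transcendence degree at most $k$ over $\mathbb F$. A transcendence basis of $\mathbb F_1(x^*)$ over $\mathbb F_1$, chosen among the coordinates of $x^*$, therefore omits at most $k$ of them. Hence there is a set $\mathcal J$ of $j$ observations whose coordinates are algebraically independent over $\mathbb F_1$. At $x=x^*_{\mathcal J}$, the expression $B(\Gamma x)^T\Phi_j$ is a nonzero multilinear polynomial in $g$ over $\mathbb F_1(x^*_{\mathcal J})$. In cases (i) and (ii) it is simply a nonzero number.

In case (iii), we check that it stays nonzero when $g_i=G(t_i)$, where $t_i=x_i^{*T}\gamma$. By (2),

$$
(2G-R_0/q)^2=\Xi,\qquad \Xi=(R_0/q)^2+4P_0/q .
$$

The rational function $\Xi$ has a complex zero or pole of odd order, since otherwise $G$ would be rational. The $t_i$, $i\in\mathcal J$, are part of a set of algebraically independent generators of $\mathbb F_1(x^*_{\mathcal J})$ over $\mathbb F_1$. So no nonempty product of distinct $\Xi(t_i)$ is a square in that field. The $G(t_i)$ therefore generate an extension of degree $2^j$, and their multilinear monomials are linearly independent. This proves the claim.

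*Step 5: the statistics.* For $\nu=(\mathcal J,\Gamma)$, define on the first $m'$ observations

$$
\hat A_\nu=A(\Gamma X_{\mathcal J})^T\bigotimes_{i\in\mathcal J}h(Y_i),\qquad \hat B_\nu=B(\Gamma X_{\mathcal J})^T\bigotimes_{i\in\mathcal J}h(Y_i).
$$

Let $b_\nu(x;\alpha,\theta)$ be the conditional mean of $\hat B_\nu$. It is a continuous function. By (7), extended by continuity where some $q(t_i)=0$, the conditional mean of $\hat A_\nu$ is $\rho_l(\theta)b_\nu$.

By Step 4 and compactness of $I$, finitely many $\nu$ satisfy $\sum_\nu b_\nu(x^*;\alpha,\theta_0)^2>0$ for all $\alpha\in I$. Hence there are a bounded neighbourhood $U$ of $x^*$, a ball $\Theta$ and $c'>0$ such that

$$
\sum_\nu b_\nu(x;\alpha,\theta)\,b_\nu(x';\alpha,\theta)\ge c'\qquad(x,x'\in U,\ \alpha\in I,\ \theta\in\Theta).
$$

Let $\hat B'_\nu$ be the same statistic as $\hat B_\nu$, computed on the next $m'$ observations. Let $\mathcal U$ be the event that both blocks have design in $U$. It has a fixed positive probability. Set

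$$
T_l=1_{\mathcal U}\sum_\nu\hat A_\nu\hat B'_\nu,\qquad T'_l=1_{\mathcal U}\sum_\nu\hat B_\nu\hat B'_\nu .
$$

Conditional independence of the blocks gives (3). The same two blocks serve for every $l$. We have used $2(j+k)$ observations, which is within the stated bounds on $m$ for a suitable absolute $C$. □

**Proof of Theorem 2.2.** By (C3), the statistics in Proposition 3.1 have uniformly bounded second moments. By (3) and Chebyshev's inequality, $\sqrt N\{\hat\rho-\rho(\theta)\}$ is uniformly tight. Since

$$
\|\rho(\hat\theta)-\rho(\theta)\|\le2\|\hat\rho-\rho(\theta)\|
$$

and $\rho$ is bi-Lipschitz, the positive assertions follow.

For the negative assertions, write $u=F(t)w$ with $F$ a $3\times2$ rational matrix. If $G$ is rational and $H$ is not, take $w=(1,S)^T$. If the model is confounded, take $w=(1,G)^T$. In both cases $w$ has no identity. Then

$$
\Phi=\mathbf F(\alpha,\theta)\Psi,\qquad \mathbf F=\bigotimes_jF(x_j^T\gamma),\qquad \Psi=\bigotimes_jw(x_j^T\gamma).
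$$

Apply Lemma 1 with $\Delta=\infty$ and every $a$. For almost every $x$, the entries of $\Psi$ at $\theta_0$ are independent over $\mathbb R(\alpha)$. Consequently $\lambda\perp\mathcal L(x,\theta_0)$ implies $\lambda^T\mathbf F(\cdot,\theta_0)\equiv0$.

In the first case, $F$ has rows $(1,0)$, $(G,0)$ and $(0,1)$, and does not involve $\sigma^2$. Take $\theta_\varepsilon=(\beta_0^T,\sigma_0^2+\varepsilon)^T$.

In the confounded case (8) holds, and $F$ has rows

$$
(1,0),\qquad(0,1),\qquad(c_2,c_3)+(\kappa+\sigma^2)t^e(c_0,c_1).
$$

Exclude $\sigma_0^2=-\kappa$. Take $\beta_\varepsilon=(1+\varepsilon)\beta_0$ and $\kappa+\sigma_\varepsilon^2=(1+\varepsilon)^{-e}(\kappa+\sigma_0^2)$. Then $\mathbf F((1+\varepsilon)\alpha,\theta_\varepsilon)=\mathbf F(\alpha,\theta_0)$.

In both cases $\lambda^T\mathbf F(\cdot,\theta_\varepsilon)\equiv0$, so $\lambda\perp\mathcal L(x,\theta_\varepsilon)$. Thus $\mathcal L(x,\theta_\varepsilon)\subset\mathcal L(x,\theta_0)$, and Lemma 2 completes the proof. □

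**Proof of Theorem 3.1.** We have $\mathrm EZ(\theta^*)=0$. The matrix

$$
\Omega=\mathrm E\,\partial Z(\theta^*)/\partial\theta^T=-\mathrm{diag}(\mathrm ET'_l)\,\partial\rho(\theta^*)/\partial\theta^T
$$

is nonsingular. We check that $\Sigma=\mathrm{Var}\,Z(\theta^*)$ is nonsingular too.

Suppose that $\lambda^TZ(\theta^*)=0$ almost surely. This variable is a linear form in $\bigotimes_jh(Y_j)$ with coefficients depending only on $X$. The support assumption makes the conditional second moment matrix of that tensor nonsingular, so the coefficients vanish for almost every $X$. Now keep the law of $(X,\alpha)$ and take responses with parameter $\theta$ near $\theta^*$. By (3),

$$
\sum_l\lambda_l\{\rho_l(\theta)-\rho_l(\theta^*)\}\,\mathrm E_\theta T'_l=0 .
$$

The function $\mathrm E_\theta T'_l$ is continuous in $\theta$. Differentiating at $\theta^*$ gives $\lambda^T\Omega=0$, so $\lambda=0$.

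Let $\bar Z(\theta)$ be the sample mean of the $Z_i(\theta)$. Finite second moments give $\max_i\sup_\Theta\|Z_i(\theta)\|=o_p(N^{1/2})$. By duality, $\ell(\theta)\ge\sum_i\log\{1+\lambda^TZ_i(\theta)\}$ for every $\lambda$ that makes the logarithms finite. Taking $\lambda=N^{-1/2}\bar Z/\|\bar Z\|$, we obtain, uniformly on $\Theta$ and for some $c>0$,

$$
\ell(\theta)\ge\sqrt N\|\bar Z(\theta)\|-O_p(1)\ge c\sqrt N\|\theta-\theta^*\|-O_p(1).
$$

Since $\ell(\theta^*)=O_p(1)$, the constrained minimum is attained within $O_p(N^{-1/2})$ of $\theta^*$. On such neighbourhoods, the usual expansion of EL [13, Chapter 11] holds uniformly:

$$
2\ell(\theta)=N\big\|\Sigma^{-1/2}\{\bar Z(\theta^*)+\Omega(\theta-\theta^*)\}\big\|^2+o_p(1).
$$

The constrained minimum of the leading term is the squared distance from an asymptotically standard normal vector to a subspace of codimension $s$. It converges in distribution to $\chi^2_s$. □
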